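# Rigidity of Weighted Point Set Embedding: What Multimodal Contrastive Learning Recovers at the Optimal Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted point set embedding (WPSE) replaces the single vector of CLIP with a set of weighted points, so that a representation can express the several things an input refers to. However, the contrastive loss sees only one number per image–caption pair, and it is unclear whether the individual points mean anything. In this work, we determine what they must be for the Gaussian kernel. Suppose that the pointwise mutual information comes from sufficiently varied latent point sets on the sphere. We show that all optimal encoders, with any finite number of signed points, output the latent sets transformed by an invertible element of the group algebra $\mathbb R[O(d)]$, plus points at finitely many fixed locations. Both ambiguities occur. Away from the fixed locations, the latent sets are recovered up to one orthogonal map and one scale whenever an encoder has fewer than twice the latent number of points, and the factor two is sharp. These conclusions persist for nearly optimal encoders, with an error bounded by a power of the excess loss. In addition, no finite embedding dimension can reproduce the similarity of $m$ and $n$ latent points with fewer than $mn$ kernel terms.

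## 1 Introduction

CLIP (Radford et al., 2021) learns text-image representations by mapping each input to one vector and training with a contrastive loss. Uesaka et al. (2025) argued that one vector is a poor description of a concept, because concepts are broad and include one another. They proposed WPSE, in which encoders output weighted point sets that are compared through a kernel. They proved that this similarity can approximate the optimal one, the pointwise mutual information (PMI).

This result concerns the similarity, and it leaves open the question that motivated the method. If an image contains several objects, do the learned points correspond to them? If one concept includes another, does its point set include the other's? The loss observes only a sum over all pairs of points. Both encoders are unknown, the weights can be negative, and the number of points usually exceeds the number of objects. One might expect many unrelated solutions built on cancellation.

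In this paper, we show that the solutions are rigid. First, we classify all weighted point set representations of a similarity generated by diverse latent sets, up to finite-rank terms. Cancellation can only produce orthogonally transformed copies of the latent set and points at fixed locations. Second, we find the exact number of points at which extra copies appear. Third, we show what survives when the dimension and bandwidth are arbitrary. Last, we prove that a small excess loss forces approximate recovery, without any continuity assumption on the encoders.

## 2 Related Work

### 2.1 Set-valued representations in practice

ColBERT (Khattab & Zaharia, 2020) and FILIP (Yao et al., 2022) compare sets of token embeddings by maximal inner products. WPSE uses a kernel sum with signed weights. KME-CLIP (Yoshida et al., 2026) takes the logarithm of a kernel sum with positive weights. Theory for these models has focused on expressive power, through the approximation theorems of the last two papers and separations from single vectors (Jayaram, 2026; Agarwal et al., 2026).

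### 2.2 Theoretical understanding of learned representations

Roeder et al. (2021) proved linear identifiability of inner-product models. Zimmermann et al. (2021) showed that InfoNCE recovers a spherical latent variable up to an orthogonal map, and Daunhawer et al. (2023) identified the factors shared by two modalities. Two works are closest to ours. Kirchhof et al. (2023) recovered one von Mises–Fisher distribution per input. Gupta et al. (2026) showed that two single-vector models with equal similarities differ by an orthogonal map shared across modalities, and they gave stability bounds.

These results give each input a single location, so they do not have to separate the terms of a sum. Classical identifiability of mixtures (Teicher, 1963) does separate terms, but it requires the mixture to be evaluated at known locations. Brady et al. (2023) identified object slots by using a structured decoder and reconstruction.

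Our setting adds three difficulties. First, the point sets on both sides are unknown. Second, there may be any finite number of surplus points, with weights of either sign. Last, the only signal is the contrastive loss. Our proofs use the Wronskian method for vanishing sums (Brownawell & Masser, 1986), in the spirit of Ax (1971), together with o-minimal geometry and a theorem of Kaplansky.

## 3 Problem setup

### 3.1 Weighted point sets and symmetric InfoNCE

Let $S$ be the unit sphere of $\mathbb R^d$, with $d\ge2$, and fix $\kappa>0$. We identify a weighted point set with a finitely supported signed measure. Its *points* are the elements of its support. For $\mu=\sum_i w_i\delta_{u_i}$ and $\nu=\sum_j w'_j\delta_{v_j}$ on $S$, we define

$$\langle\mu,\nu\rangle:=\sum_{i,j}w_iw'_j\,e^{\kappa u_i^\top v_j}.$$

Gaussian WPSE uses normalized points and the kernel $k(u,v)=\alpha_1u^\top v+\alpha_2e^{-\kappa\|u-v\|^2/2}$, with $\alpha_1\ge0$ and $\alpha_2>0$. After constants are absorbed into the weights, its similarity has the form

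$$g(x,y)=\langle\hat\mu_x,\hat\nu_y\rangle+f_{\mathcal X}(x)^\top f_{\mathcal Y}(y).\tag{1}$$

We allow all measurable encoders in (1) for which $\hat\mu_x$ has at most $M$ points, $\hat\nu_y$ has at most $N$ points, and the weights and the features $f_{\mathcal X},f_{\mathcal Y}\in\mathbb R^r$ are bounded by $B\ge 1$. The second term covers the linear kernel as well as biases.

The population symmetric InfoNCE loss is

$$\mathcal L_{\rm NCE}(g)=\mathbb E_{p(x,y)}\Big[-g(x,y)+\tfrac12\ln\mathbb E_{p(x')}e^{g(x',y)}+\tfrac12\ln\mathbb E_{p(y')}e^{g(x,y')}\Big].$$

Its minimum over all functions is $-I(X,Y)$, attained by $g^*(x,y):=\ln\frac{p(x,y)}{p(x)p(y)}$. We call $\mathcal E(g):=\mathcal L_{\rm NCE}(g)+I(X,Y)$ the *excess loss*, and we call encoders *optimal* if $\mathcal E(g)=0$.

### 3.2 Latent point sets

**Assumption 3.1 (Generation process).**

(a) We have $g^*(x,y)=\langle\mu_x,\nu_y\rangle+f^*_{\mathcal X}(x)^\top f^*_{\mathcal Y}(y)$. The latent sets $\mu_x,\nu_y$ are measurable in the input and have at most $M_0$ points, with weights of modulus in $[1/B,B]$. The features lie in $\mathbb R^r$ and are bounded by $B$.

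(b) For some $m\ge1$, on the event that $\mu_X$ has exactly $m$ points, the law of these points has a support with nonempty interior in $S^m$. The same holds for $\nu_Y$ and some $n\ge1$.

The number of latent points may vary with the input, and the points may be dependent. Only part of the data has to satisfy (b). The rest may include discrete captions whose latent sets overlap or are nested.

The next proposition shows that the assumption can hold together with exact realizability by WPSE itself.

**Proposition 3.2.** *Fix any marginals $p_X,p_Y$ and two measurable families of point sets whose $k$-similarity lies between two positive constants. Each point set can be rescaled, by factors bounded away from $0$ and $\infty$, so that the $k$-similarity equals a constant plus the PMI of a joint distribution with these marginals.*

We defer the proof to Appendix A.5. Our exact results need only the following weak form of (b).

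**Definition 3.3.** A subset of $S^m$ is *thin* if it is covered by finitely many sets of the forms

- $\{h(u_i)=0\}$, where $h$ is a nonzero real analytic function on $S$;
- $\{c^\top u_i+c'^\top u_j=t\}$, where $i\ne j$ and $(c,c')\neq0$.

A family $(\mu_x)$ is *$m$-diverse* if the $m$-tuples that list the points of some $\mu_x$ form a set that is not thin.

Thin sets are nowhere dense. Hence (b) implies diversity, even after any null set of inputs is removed.

## 4 Identifiability via rigidity of the similarity

In this section, we first describe two operations that preserve the similarity. We then show that there are no others, up to finite-rank terms, and derive the consequences for recovery.

### 4.1 Symmetries of the similarity

The group algebra $\mathbb R[O(d)]$ consists of the finite formal sums $a=\sum_Oa_OO$ of orthogonal matrices. We write

$$a\sum_iw_i\delta_{u_i}:=\sum_{O,i}a_Ow_i\,\delta_{Ou_i},\qquad a^*:=\sum_Oa_OO^\top.$$

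**Copies.** We have $\langle a\mu,b\nu\rangle=\langle\mu,a^*b\nu\rangle$, and likewise for $k$. Thus every pair with $a^*b=1$ preserves the similarity. For a reflection $O$, an example is

$$a=2+O,\qquad b=(2-O)/3.\tag{2}$$

Here every point gains a mirror image, and the negative weights cancel its effect.

**Registers.** Fix $e\in S$ and subtract $2k(e,e)^{-1}\big(\int k(e,\cdot)\,d\mu\big)\delta_e$ from every point set $\mu$ on both sides. This is a reflection in the RKHS of $k$, so it preserves the $k$-similarity. It adds a point whose weight depends on the input and whose location does not. We call such a point a *register*, borrowing the name from Darcet et al. (2024).

### 4.2 Copies and registers are the only ambiguities

**Theorem 4.1 (Rigidity).** *Let $\mathcal X,\mathcal Y$ be arbitrary sets. Let $\mu_x,\nu_y,\hat\mu_x,\hat\nu_y$ be weighted point sets on $S$ with at most $L$ points and arbitrary real weights. Suppose that $(\mu_x)$ is $m$-diverse and $(\nu_y)$ is $n$-diverse, where $m,n\ge1$, and that*

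$$\langle\hat\mu_x,\hat\nu_y\rangle-\langle\mu_x,\nu_y\rangle=\phi(x)^\top\psi(y)\quad\text{for all }x,y,\tag{3}$$

*with $\phi(x),\psi(y)\in\mathbb R^\rho$. Then there exist $a,b\in\mathbb R[O(d)]$ with at most $L$ terms each, and a set $R\subset S$ with $|R|\le C(d,\kappa,L,\rho)$, such that*

$$a^*b=ba^*=1,\qquad\operatorname{supp}(\hat\mu_x-a\mu_x)\subseteq R,\qquad\operatorname{supp}(\hat\nu_y-b\nu_y)\subseteq R\tag{4}$$

*for all $x,y$. Conversely, (4) implies (3) with $\rho\le2|R|$.*

We defer the proof to Appendix A.2.

### 4.3 Recovery of latent point sets

**Theorem 4.2.** *Under Assumption 3.1, all optimal encoders satisfy (4) for almost every $x$ and $y$. Suppose in addition that*

1. *$M<2m$ or $N<2n$, or*
2. *all learned weights are nonnegative.*

*Then there are $O\in O(d)$ and $c\ne0$ such that, outside the finite set $R$,*

$$\hat\mu_x=c\,O\mu_x,\qquad\hat\nu_y=c^{-1}O\nu_y.\tag{5}$$

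We defer the proof to Appendix A.3.

**Remark.** The threshold in condition 1 is sharp. Take data from Proposition 3.2 that satisfy (b) and have exactly $m$ and $n$ latent points. For a large enough weight bound, (2) gives optimal WPSE encoders with $2m$ and $2n$ points. They violate (5) for every finite $R$.

Under (5), every learned point other than a register is a latent point, and its relative weight is correct. Inclusions between latent sets are preserved outside $R$. Because the same $O$ acts on both modalities, the inner product between an individual image point and an individual caption point is also recovered. The loss never observes these quantities separately.

### 4.4 Encoders of arbitrary dimension and bandwidth

After rescaling points and weights, a Gaussian kernel of any bandwidth on any $\mathbb R^{d'}$ becomes $e^{u^\top v}$. The next result therefore covers all such encoders, normalized or not.

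**Theorem 4.3.** *Let $(\mu_x)$ and $(\nu_y)$ be as in Theorem 4.1. Let $\hat\mu_x,\hat\nu_y$ have at most $M$ and $N$ points in $\mathbb R^{d'}$. Suppose that $\iint e^{u^\top v}\,d\hat\mu_x(u)\,d\hat\nu_y(v)-\langle\mu_x,\nu_y\rangle$ has finite rank. Then*

$$MN\ge mn.$$

*Moreover, there are a finite set $R\subset S$ and finitely many affine maps $\mathbb R^{d'}\to\mathbb R^d$ with the following property. For every $x$, each point of $\mu_x$ outside $R$ is the image of a point of $\hat\mu_x$ under one of these maps. The same holds for $\nu_y$ and $\hat\nu_y$.*

We defer the proof to Appendix A.4.

**Remark.** The product cannot be replaced by separate bounds on $M$ and $N$. For positive image weights, the single point $(\kappa u_i,\ln w_i)_{i\le m}\in\mathbb R^{m(d+1)}$ and the $mn$ caption points $e_i\otimes(v_j,1)$, with weights $w'_j$, reproduce the similarity. Thus a much wider encoder can merge several objects into one point, but it cannot save a kernel term.

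## 5 Recovery from a small excess loss

Pretraining does not reach the optimum exactly, so we now ask whether the classification is stable. The main tool is a Łojasiewicz inequality that is uniform over systems with arbitrarily many equations and unknowns. By an *exponential polynomial* we mean a finite sum of terms $Pe^Q$, where $P$ and $Q$ are real polynomials.

**Lemma 5.1.** *Let $\Theta,\Omega$ be compact semialgebraic sets and let $F(\theta,\omega)$ be an exponential polynomial. There is $\gamma_0>0$ such that the following holds for all sufficiently small $\eta>0$. If $|F|\le\eta$ on $\Theta_0\times\Omega_0\subseteq\Theta\times\Omega$, then $F=0$ on some $\Theta_1\times\Omega_1\subseteq\Theta\times\Omega$, where each point of $\Theta_0$ is within $\eta^{\gamma_0}$ of $\Theta_1$ and each point of $\Omega_0$ is within $\eta^{\gamma_0}$ of $\Omega_1$.*

We measure errors by $\|\mu\|:=\sup\{\int h\,d\mu:\ |h|\le1,\ \operatorname{Lip}h\le1\}$, which reflects both weights and locations. We also write $\|\mu\|_R:=\inf\{\|\mu-J\|:\operatorname{supp}J\subseteq R\}$.

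**Theorem 5.2 (Stability).** *Under Assumption 3.1, there are $C,\gamma>0$ such that, for every similarity $g$ of the form (1), there exist $a,b\in\mathbb R[O(d)]$ with $a^*b=1$ and $R\subset S$ satisfying*

$$\mathbb E\|\hat\mu_X-a\mu_X\|_R+\mathbb E\|\hat\nu_Y-b\nu_Y\|_R\le C\,\mathcal E(g)^\gamma.$$

*The size of $R$, the numbers of terms of $a$ and $b$, and the moduli of their coefficients are at most $C$. Under condition 1 or 2 of Theorem 4.2, we can take $a=cO$ and $b=c^{-1}O$.*

The proofs are provided in Appendix B.

**Remark.** The exponent depends only on $d,\kappa,M,N,M_0,r,B$. The constant $C$ also depends on the data distribution. Neither depends on the encoders, so any polynomial convergence rate for the excess loss gives a polynomial rate of recovery. Our proof does not provide numerical values for $C$ or $\gamma$.

## 6 Conclusion

We classified the weighted point sets that attain the optimal similarity when the PMI comes from diverse latent sets. They consist of an invertible combination of orthogonal copies of the latent set, together with finitely many registers. Extra copies require both negative weights and at least twice the latent number of points. We also showed that the classification is stable, and that additional dimensions cannot replace kernel terms.

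The classification assumes the latent dimension and bandwidth; without them we have only Theorem 4.3. Explicit stability constants, other kernels, and data far from Assumption 3.1 remain open.

## A Proofs of statements in Sections 3 and 4

### A.1 Auxiliary lemmas

The structure $\mathbb R_{\rm an,exp}$ is o-minimal and admits analytic cell decomposition (van den Dries & Miller, 1994). Consequently, each member of a definable family is a union of boundedly many analytic cells, and these cells again belong to a definable family. An analytic cell is a submanifold that is analytically diffeomorphic to a connected open subset of some $\mathbb R^s$.

The first lemma lets us replace arbitrary encoders by analytic ones.

**Lemma A.1.** *Let $F(\theta,\omega)$ be an exponential polynomial and let $\Theta$ be semialgebraic. For a set $\Omega_0$, define*

$$Z(\Omega_0):=\{\theta\in\Theta:F(\theta,\omega)=0\text{ for all }\omega\in\Omega_0\}.$$

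*There is $\ell$ such that every chain $\Theta\supseteq Z(\omega_1)\supseteq Z(\omega_1,\omega_2)\supseteq\cdots$ has at most $\ell$ strict inclusions. Every $Z(\Omega_0)$ is cut out by at most $\ell$ elements of $\Omega_0$ and is a union of at most $\ell$ analytic cells. One $\ell$ works for all $\Theta$ in a semialgebraic family.*

*Proof.* Start with a cell decomposition of $\Theta$. To impose a new $\omega$, replace each current cell $U$ on which $F(\cdot,\omega)\not\equiv0$ by the cells of $U\cap Z(\omega)$. By the identity theorem, these have smaller dimension than $U$. Hence there are at most $\dim\Theta$ generations after the first.

A cell obtained by $t$ successive replacements is defined from $t$ values of $\omega$. It therefore belongs to a fixed definable family and has boundedly many children. So the total number of cells ever created is bounded independently of the sequence of $\omega$'s. Each strict inclusion removes a cell, which proves the chain bound. The other claims follow by imposing elements of $\Omega_0$ until none shrinks the set. ∎

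We write $[q]$ for the class of a function $q$ modulo constants.

**Lemma A.2.** *Let $V$ be a finite-dimensional space of analytic functions on a connected open $U\subseteq\mathbb R^s$, containing the constants, and let $t\ge1$. There is a finite set $\Lambda\subset V/\mathbb R$, of size bounded in terms of $s,t,\dim V$, with the following property. Suppose that a sum $\sum_kP_ke^{q_k}$ of at most $t$ terms vanishes, where $P_k,q_k\in V$ and $P_k\ne0$. Then its terms can be partitioned into groups that each sum to zero, such that $[q_k-q_l]\in\Lambda$ within each group.*

*Proof.* Put $f_k=P_ke^{q_k}$. Let $V'$ be the span of products of at most $t$ partial derivatives, of orders $0,\dots,t$, of elements of $V$. Let $V''$ be the span of products of at most $t$ elements of $V'$. For $|\alpha|<t$, we have $\partial^\alpha f_k=P_{k,\alpha}e^{q_k}$ with $P_{k,\alpha}\in V'$.

First, consider a minimal linearly dependent subset of the $f_k$. Let its size be $c\ge 2$ and its relation be $\sum\lambda_kf_k=0$, where all $\lambda_k\ne0$. By the generalized Wronskian criterion (Bostan & Dumas, 2010), the derivatives of order at most $c-2$ of $c-1$ independent analytic functions form a matrix of rank $c-1$ over the field of quotients of analytic functions. Thus $(P_{k,\alpha})_{|\alpha|\le c-2,\,k}$ has rank $c-1$, and its kernel is spanned by $(\lambda_ke^{q_k})_k$.

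By Cramer's rule, this vector is proportional to a vector of signed minors. For $k,l$ in the subset and $q=q_k-q_l$, we obtain $Pe^q=Q$ with nonzero $P,Q\in V''$. Therefore

$$P\nabla Q-Q\nabla P=PQ\nabla q.\tag{6}$$

Second, let $\Lambda_0$ be the set of $[q]\in(V/\mathbb R)\otimes\mathbb C$ for which (6) holds with some nonzero $P,Q\in V''\otimes\mathbb C$. Equation (6) is homogeneous in each of $P$ and $Q$. Since projections along projective spaces are closed, $\Lambda_0$ is a complex algebraic set.

Fix norms on the finite-dimensional spaces involved. The trilinear map $(P,Q,[q])\mapsto PQ\nabla q$ does not vanish at nonzero arguments, because $U$ is connected. Compactness gives $\|PQ\nabla q\|\ge c_0\|P\|\|Q\|\|[q]\|$ with $c_0>0$. The left side of (6) has norm at most $C_0\|P\|\|Q\|$, so $\Lambda_0$ is bounded. A bounded complex affine algebraic set is finite.

To bound its size, view (6) as a system of equations of degree at most three in $D\le\dim V+2\dim V''$ variables. By Bézout's inequality (Heintz, 1983), its solution set has at most $3^D$ irreducible components. Each component not contained in $\{P=0\}\cup\{Q=0\}$ projects to one point of $\Lambda_0$. Hence $|\Lambda_0|\le3^D$.

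Last, join two terms if they belong to a common minimal dependent subset, and take the connected components as groups. Every linear relation is a linear combination of minimal ones, so each group sums to zero. Let $\Lambda$ consist of the sums of at most $t$ real elements of $\Lambda_0$. ∎

For an analytic map $p:U\to S$, define $W(p):=\{[z^\top p]:z\in\mathbb R^d\}$.

**Lemma A.3.** *Let $u_1,\dots,u_m:U\to S$ be analytic maps on an analytic cell, and suppose that their joint image is not thin.*

(a) *Each map $z\mapsto[z^\top u_i]$ is injective, and $W(u_i)\cap W(u_j)=0$ for $i\ne j$.*

(b) *The functions $e^{\kappa z^\top u_1}$, $z\in S$, are linearly independent.*

(c) *If $p:U\to S$ is analytic and $W(p)\subseteq W(u_1)$, then $p$ is constant or $p=Ou_1$ for some $O\in O(d)$.*

*Proof.* Part (a) follows from Definition 3.3. That definition also shows that an analytic function on $S$ which vanishes on $u_1(U)$ vanishes identically. Part (b) then follows from strict positive definiteness of the Gaussian kernel.

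For (c), write $p=Au_1+c$. Then $\|Az+c\|^2=1$ for all $z\in S$. Comparing $z$ with $-z$ gives $A^\top c=0$, and hence $A^\top A=(1-\|c\|^2)I$. Either $A=0$, or $A$ is invertible. In the second case $c=0$ and $A$ is orthogonal. ∎

### A.2 Proof of Theorem 4.1

In this proof, "bounded" means bounded in terms of $d,\kappa,L,\rho$.

**Step 0: reduction to analytic encoders.** Represent $x$ by a vector $\theta$ listing $\phi(x)$ and the weights and points of $\mu_x$ and $\hat\mu_x$, padded with zero weights. Represent $y$ similarly by $\omega$. Then (3) reads $F(\theta,\omega)=0$ for an exponential polynomial $F$. Divide the parameter spaces into semialgebraic strata according to the numbers of points. On each stratum, the listed points of each measure are distinct and have nonzero weights.

Enlarge $\mathcal X$ to all $\theta$ that satisfy (3) with every $y$. Then enlarge $\mathcal Y$ to all $\omega$ that satisfy (3) with every such $\theta$. It suffices to prove (4) for the enlarged sets.

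By Lemma A.1, both sets are unions of boundedly many analytic cells, each within a stratum. A finite union of thin sets is thin. Hence there is a cell $U\subseteq\mathcal X$ on which

$$\mu_\theta=\sum_{i\le m}w_i(\theta)\delta_{u_i(\theta)},\qquad\hat\mu_\theta=\sum_k\hat w_k(\theta)\delta_{\hat u_k(\theta)},$$

and Lemma A.3 applies. We call it a *diverse cell*. For every $y$, the following identity holds on $U$:

$$\sum_{k,v}\hat w_k\,\hat\nu_y(\{v\})\,e^{\kappa v^\top\hat u_k}-\sum_{i,v}w_i\,\nu_y(\{v\})\,e^{\kappa v^\top u_i}-\psi(y)^\top\phi\;e^0=0.\tag{7}$$

Apply Lemma A.2 to its nonzero terms, with $V$ spanned by $1$ and the coordinates of $\theta$. The set $\Lambda$ does not depend on $y$. We divide it by $\kappa$, and we associate the last term of (7) with a constant map $p$, for which $W(p)=0$.

**Step 1: recovery outside finitely many hyperplanes.** Call $\hat u_k$ a *copy* if $\hat u_k=O_ku_1$ on $U$ for some $O_k\in O(d)$. Let $p$ be a learned point that is not a copy, a point $u_i$ with $i\ne1$, or a constant. Since $\dim W(p)\le d$, Lemma A.3 gives $W(u_1)\not\subseteq W(p)$. Thus, for each $\lambda\in\Lambda$, the set

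$$\{z:[z^\top u_1]\in\lambda+W(p)\}$$

lies in an affine hyperplane. Let $H$ be the union of these hyperplanes and of the hyperplanes $\{2z^\top e=\|e\|^2\}$ for the nonzero $e$ with $[e^\top u_1]\in\Lambda$. Their number is bounded.

Fix $z\in S\setminus H$. Consider the terms of (7) that come from $u_1$ or a copy and have exponent $\kappa z^\top u_1$. By the choice of $H$, none shares a group with a term from one of the maps $p$ above.

Any remaining term has exponent $\kappa z'^\top u_1$ with $z'\in S$ and $e:=z-z'\ne0$. Sharing a group would give $[e^\top u_1]\in\Lambda$. But $\|z-e\|=1$ gives $2z^\top e=\|e\|^2$, so we would have $z\in H$.

The terms under consideration therefore form a union of groups, and their sum is zero:

$$\sum_{\text{copies }k}\hat w_k(\theta)\,\hat\nu_y(\{O_kz\})=w_1(\theta)\,\nu_y(\{z\}).$$

With $a(\theta):=\sum_{\text{copies }k}\frac{\hat w_k(\theta)}{w_1(\theta)}O_k$, this says that

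$$\operatorname{supp}\big(a(\theta)^*\hat\nu_y-\nu_y\big)\subseteq H\qquad(\theta\in U,\ y\in\mathcal Y).\tag{8}$$

Exchange the modalities, fix a point of a diverse cell of $\mathcal Y$, and enlarge $H$. We obtain $b$, with at most $L$ terms, such that

$$\operatorname{supp}(b^*\hat\mu_x-\mu_x)\subseteq H\qquad(x\in\mathcal X).\tag{9}$$

**Step 2: invertibility.** On $U$, the measure $b^*\hat\mu_\theta-\mu_\theta$ is a sum of masses located at the analytic maps $u_i$ and $O^\top\hat u_k$, where $b_O\neq0$. The maps that are identically of the form $Gu_1$, with $G\in O(d)$, come exactly from $u_1$ and the copies. Their total contribution is

$$w_1(\theta)\big(b^*a(\theta)-1\big)\delta_{u_1(\theta)}.$$

Different matrices $G$ give different maps $Gu_1$, and none of these maps has its image in a hyperplane. Choose $\theta_0\in U$ at which distinct maps in the list take distinct values and none of the listed $Gu_1$ lies in $H$. This excludes only finitely many proper analytic subsets of $U$.

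By (9), every coefficient of $b^*a(\theta_0)-1$ is zero. Put $a=a(\theta_0)$, so that $b^*a=1$. Kaplansky (1969) proved that in any group algebra over a field of characteristic zero, a one-sided inverse is two-sided. Hence $ab^*=1$, and taking adjoints gives $a^*b=ba^*=1$.

**Step 3: from hyperplanes to points.** Put $J_x=b^*\hat\mu_x-\mu_x$ and $J'_y=a^*\hat\nu_y-\nu_y$. These measures have boundedly many points. Since $\langle b^*\hat\mu_x,a^*\hat\nu_y\rangle=\langle\hat\mu_x,\hat\nu_y\rangle$, equation (3) becomes

$$\langle\mu_x,J'_y\rangle+\langle J_x,\nu_y\rangle+\langle J_x,J'_y\rangle=\phi(x)^\top\psi(y).\tag{10}$$

*Claim.* Suppose that all $J_x$ are supported in a fixed union of boundedly many affine subspaces of dimension at most $s<d$. Then all $J'_y$ are supported in such a union with dimension at most $\max(s-1,0)$.

To prove the claim, parametrize $x$ by $(\mu_x,J_x,\phi(x))$. Stratify by the numbers of points and by the subspace assigned to each point of $J_x$. Lemma A.1 gives a diverse cell on which (10) holds for every $y$ and each point $p$ of $J$ stays in its assigned subspace. Thus $\dim W(p)\le s<d$. By Lemma A.3(c), either $W(p)=0$ or $W(p)\not\subseteq W(u_1)$. In both cases,

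$$\dim\big(W(p)\cap W(u_1)\big)\le\max(s-1,0).\tag{11}$$

The same bound holds for constant $p$ and for $p=u_i$ with $i\ne1$.

Apply Lemma A.2 to (10) on this cell, obtaining a new $\Lambda$, again divided by $\kappa$. Let $z$ be a point of $J'_y$. By Lemma A.3(b), the group containing $w_1J'_y(\{z\})e^{\kappa z^\top u_1}$ cannot consist only of terms from $u_1$. Hence $[z^\top u_1]\in\lambda+W(p)$ for some $\lambda\in\Lambda$ and one of the maps $p$ above. By (11), each such condition confines $z$ to an affine subspace of the claimed dimension, independent of $y$. This proves the claim.

The claim also holds with the modalities exchanged. By (8) and (9), we may start from $s=d-1$. After at most $d$ alternating applications, both families are supported in a finite set of bounded size. Since

$$\hat\mu_x-a\mu_x=aJ_x,\qquad\hat\nu_y-b\nu_y=bJ'_y,$$

we obtain (4).

Conversely, (4) makes the left side of (3) equal to $\langle\hat\mu_x-a\mu_x,\hat\nu_y\rangle+\langle a\mu_x,\hat\nu_y-b\nu_y\rangle$. Each summand has rank at most $|R|$. ∎

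### A.3 Proof of Theorem 4.2

Let $h=g-g^*$, which is uniformly bounded. By the definition of the loss,

$$2\mathcal E(g)=\mathbb E_x\big[\ln\mathbb E_{y|x}e^h-\mathbb E_{y|x}h\big]+\mathbb E_y\big[\ln\mathbb E_{x|y}e^h-\mathbb E_{x|y}h\big].$$

Each bracket is at least a positive constant times the corresponding conditional variance of $h$. Since $g^*$ is bounded, $p(x,y)\ge c_0p(x)p(y)$ for some $c_0>0$. Up to a constant, we may therefore take these variances under the marginals. The Efron–Stein inequality gives

$$\mathbb E_{p(x)p(y)}(h-\Gamma)^2\le C\,\mathcal E(g),\qquad\Gamma:=\mathbb E_{p(x)p(y)}h.\tag{12}$$

Set $\phi=(f^*_{\mathcal X},-f_{\mathcal X},\Gamma)$ and $\psi=(f^*_{\mathcal Y},f_{\mathcal Y},1)$. Then $h-\Gamma=F(\theta(x),\omega(y))$, with $F$ as in Step 0. If $\mathcal E(g)=0$, the continuous function $F$ vanishes on the product of the supports of $\theta(X)$ and $\omega(Y)$. Thus (3) holds on a product of sets of full measure, and Theorem 4.1 gives (4).

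Now consider inputs with $m$ latent points. Exclude those for which two of the points $Ou_i$, with $a_O\ne0$, coincide or one of them lies in $R$. The excluded tuples form a thin set. For every remaining input,

$$\hat\mu_x\text{ has the distinct points }Ou_i\text{ with weights }a_Ow_i.\tag{13}$$

If $M<2m$, then (13) forces $a$ to have one term. So $a=cO$, and $a^*b=1$ gives $b=c^{-1}O$. The case $N<2n$ is symmetric.

If all learned weights are nonnegative, then (13) shows that the nonzero coefficients of $a$ have a common sign. The same holds for $b$. There is then no cancellation in $a^*b=1$, so $O^\top O'=I$ whenever $a_Ob_{O'}\ne0$. This again gives (5). ∎

### A.4 Proof of Theorem 4.3

Step 0 of Appendix A.2 applies with the learned exponents in (7) replaced by $\hat v^\top\hat u_k$. Let $R$ consist of the $z\in S$ such that $[z^\top u_i]\in\Lambda+W(p)$ for some $i$, where $p$ is constant or is $u_j$ with $j\ne i$. By Lemma A.3(a), $R$ is finite.

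Let $v\notin R$ be a point of $\nu_y$. The group of the latent term with exponent $\kappa v^\top u_1$ contains neither the last term of (7) nor a latent term from another $u_j$. By Lemma A.3(b), it must contain a learned term. Hence

$$[v^\top u_1]=\kappa^{-1}[\hat v^\top\hat u_k]+\lambda$$

for some point $\hat v$ of $\hat\nu_y$, some $k$, and some $\lambda\in\Lambda$. Apply a fixed linear left inverse of $z\mapsto[z^\top u_1]$. This expresses $v$ as an affine function of $\hat v$ that depends only on $(k,\lambda)$. The image side is symmetric.

By $n$-diversity, we can choose $y$ with $n$ latent points $v_j\notin R$ such that $[(v_j-v_l)^\top u_i]\notin\Lambda$ for all $i$ and $j\ne l$. Indeed, the excluded tuples are thin. For this $y$, the $mn$ latent terms of (7) lie in different groups, none containing the last term. A single nonzero term does not vanish, so each of these groups contains a learned term. There are at most $MN$ learned terms. ∎

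### A.5 Proof of Proposition 3.2

Let $K(x,y)$ be the given similarity. Let $\mathcal B$ be the Banach space of pairs $(s,t)\in L^\infty(p_X)\times L^\infty(p_Y)$ with equal means. Define

$$G_\lambda=\frac{\exp(\lambda e^{s(x)+t(y)}K)-1}{\lambda},\qquad G_0=e^{s(x)+t(y)}K.$$

The map $T_\lambda(s,t)=(\mathbb E_yG_\lambda,\mathbb E_xG_\lambda)$ takes values in $\mathcal B$ and is smooth in $(\lambda,s,t)$. Since $\ln K$ is bounded, the Schrödinger system $T_0(s,t)=(1,1)$ has a bounded solution (Carlier & Laborde, 2020).

The derivative at this solution is $(\dot s,\dot t)\mapsto(\dot s+\mathbb E[\dot t\mid x],\ \dot t+\mathbb E[\dot s\mid y])$, with conditional expectations under $G_0p_Xp_Y$. These strictly contract oscillation, because $G_0$ is bounded below. The derivative is therefore invertible on mean-zero pairs, and it doubles constant pairs.

The implicit function theorem now solves $T_\lambda(s,t)=(1,1)$ for small $\lambda>0$. The distribution $p(x)p(y)\exp(\lambda e^{s+t}K)/(1+\lambda)$ has the prescribed marginals, and its PMI is $\lambda e^{s(x)}e^{t(y)}K-\ln(1+\lambda)$. ∎

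## B Proofs of statements in Section 5

### B.1 Proof of Lemma 5.1

The structure $\mathbb R_{\rm an}$ is o-minimal and polynomially bounded (van den Dries, 1986), and it defines $F$ on $\Theta\times\Omega$. We use the following case of van den Dries & Lewenberg (1995, Section 2).

*Let $\mathbb R^*$ be an elementary extension of $\mathbb R_{\rm an}$. Let $\mathcal O\supseteq\mathbb R$ be a convex subring with maximal ideal $\mathfrak m$. Then there is an elementary substructure $K\subseteq\mathcal O$ of $\mathbb R^*$ such that $\mathcal O=K\oplus\mathfrak m$.*

Their hypothesis of $T$-convexity holds here because continuous definable functions $\mathbb R\to\mathbb R$ grow at most polynomially.

Suppose that the lemma fails. For every integer $t\ge2$, there are then $0<\delta_t\le1/t$ and sets $\Theta^t,\Omega^t$ such that $|F|\le\delta_t^{\,t}$ on their product, but no exact product solution lies within $\delta_t$ in the sense of the lemma.

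Take a nonprincipal ultrapower $\mathbb R^*$. Let $\delta$ be the class of $(\delta_t)$, and let $\Theta^\infty,\Omega^\infty$ be the ultraproducts of these sets. We use Robinson's valuation ring and its maximal ideal:

$$\mathcal O=\{s:|s|\le\delta^{-j}\text{ for some }j\in\mathbb N\},\qquad\mathfrak m=\{s:|s|\le\delta^j\text{ for all }j\in\mathbb N\}.$$

Let $\pi:\mathcal O\to K$ be the projection, applied coordinatewise to vectors.

For $\theta\in\Theta^\infty$, the distance from $\pi\theta$ to $\Theta$ belongs to $K\cap\mathfrak m=\{0\}$. Hence $\pi\theta\in\Theta(K)$. Likewise $\pi\omega\in\Omega(K)$ for $\omega\in\Omega^\infty$. We have $F(\theta,\omega)\in\mathfrak m$, and $F$ is Lipschitz on $\Theta\times\Omega$. It follows that

$$F(\pi\theta,\pi\omega)\in K\cap\mathfrak m=\{0\}.$$

The chain bound of Lemma A.1 is a first-order statement, so it holds in $K$. We can therefore choose at most $\ell$ elements $\omega_i\in\pi\Omega^\infty$ whose common zero set in $\Theta(K)$ is that of all of $\pi\Omega^\infty$. Consider the sets defined by

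$$\Theta_1=\{\theta\in\Theta:F(\theta,\omega_i)=0\text{ for all }i\},\qquad\Omega_1=\{\omega\in\Omega:F(\theta,\omega)=0\text{ for all }\theta\in\Theta_1\}.$$

In $K$, they contain $\pi\Theta^\infty$ and $\pi\Omega^\infty$. Since $K$ is an elementary substructure, these memberships also hold in $\mathbb R^*$. Thus every point of $\Theta^\infty$ is within $\delta$ of $\Theta_1(\mathbb R^*)$, and similarly for $\Omega^\infty$.

By Łoś's theorem, the corresponding statement holds for some index $t$, with real parameters $\omega_i^t$. The two real sets defined from these parameters form an exact product solution within $\delta_t$. This is a contradiction. ∎

### B.2 Proof of Theorem 5.2

Write $\varepsilon=\mathcal E(g)$. We may assume that $\varepsilon$ is smaller than a fixed constant, since otherwise we take $a=b=1$, $R=\emptyset$ and enlarge $C$. The case $\varepsilon=0$ follows from Theorem 4.2 and (13).

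**Step 1: a uniform bound on most inputs.** Use $h$ and $\Gamma$ from (12). Truncate the exponential series at degree $O(\ln(1/\varepsilon))$. This approximates $h-\Gamma$ uniformly within $\varepsilon$ by a kernel $h_0$ of rank $D\le C(\ln(1/\varepsilon))^d$. By (12), $\|h_0\|_{L^2(p_X\otimes p_Y)}\le C\sqrt\varepsilon$.

On a product of sets of full measure, $h_0$ has a singular value decomposition $\sum_{i\le D}s_i\xi_i(x)\zeta_i(y)$, with orthonormal families $(\xi_i),(\zeta_i)$ and $s_i\le C\sqrt\varepsilon$. By Markov's inequality, $\sum_i\xi_i^2$ and $\sum_i\zeta_i^2$ are at most $D\varepsilon^{-1/4}$ on sets $\mathcal X_0$ and $\mathcal Y_0$ of probability at least $1-\varepsilon^{1/4}$. The Cauchy–Schwarz inequality gives

$$|h-\Gamma|\le CD\varepsilon^{1/4}+\varepsilon\le\varepsilon^{1/5}\quad\text{on }\mathcal X_0\times\mathcal Y_0.$$

**Step 2: an exact solution nearby.** As in Appendix A.3, $h-\Gamma=F(\theta(x),\omega(y))$. The parameters lie in fixed compact semialgebraic sets $\Theta,\Omega$, described as follows. Points lie on $S$ and may coincide. Latent weights are zero or have modulus in $[1/B,B]$. There are $M$ and $N$ learned weights, which lie in $[-B,B]$, or in $[0,B]$ under condition 2. The vectors $\phi,\psi$ lie in fixed balls.

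Lemma 5.1 gives an exact solution $\Theta_1\times\Omega_1$ within $\delta:=\varepsilon^{\gamma_0/5}$ of $\theta(\mathcal X_0)$ and $\omega(\mathcal Y_0)$. Enlarge $\Theta_1$ to $Z(\Omega_1)$, and then enlarge $\Omega_1$ in the same way. By Lemma A.1, both sets now belong to fixed definable families.

**Step 3: the exact solution is diverse.** Let $Q\subset S^m$ be a closed ball inside the support in Assumption 3.1(b). Let $T\subseteq S^m$ be the set of latent tuples of those $\theta\in\Theta_1$ whose nonzero latent weights are exactly the first $m$.

Fix $\delta_0>0$. By compactness, the probabilities of the $\delta_0$-balls centered in $Q$ have a positive lower bound. For small $\varepsilon$, each such ball therefore contains the tuple of an input in $\mathcal X_0$. If $\delta<\min(\delta_0,1/B)$, moving its parameters by $\delta$ preserves the positions of the zero latent weights. Hence every point of $Q$ is within $2\delta_0$ of $T$.

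Put $s=\dim S^m$. In a fixed definable family of subsets of a bounded set, every member of dimension less than $s$ is covered by $C\delta_0^{1-s}$ balls of radius $\delta_0$, with a uniform $C$ (Yomdin & Comte, 2004, Chapter 5). If $\dim T<s$, it would follow that $\operatorname{vol}Q\le C'\delta_0$. We choose $\delta_0$ in advance to rule this out.

Thus $T$ has nonempty interior. So does its subset of tuples with distinct points, which is therefore not thin. The same argument applies to $\Omega_1$.

**Step 4: conclusion.** Apply Theorem 4.1 to $\Theta_1\times\Omega_1$ to obtain $a,b,R$. Applying (13) at a tuple of $T$ outside the excluded thin set gives $\sum_O|a_O|\le MB^2$. Similarly, $\sum_O|b_O|\le NB^2$. Under condition 1 or 2, the argument following (13) gives $a=cO$ and $b=c^{-1}O$.

For $x\in\mathcal X_0$, choose $\theta'\in\Theta_1$ within $\delta$ of $\theta(x)$. Since $\hat\mu_{\theta'}-a\mu_{\theta'}$ is supported on $R$,

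$$\|\hat\mu_x-a\mu_x\|_R\le\|\hat\mu_x-\hat\mu_{\theta'}\|+\sum_O|a_O|\,\|\mu_x-\mu_{\theta'}\|\le C\delta.$$

Outside $\mathcal X_0$, the left side is bounded by a constant. Its expectation is therefore at most $C(\delta+\varepsilon^{1/4})$. The caption side is identical, and the theorem follows with $\gamma=\min(\gamma_0/5,\,1/4)$. ∎
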